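# Social Exclusion and the Dimension of the Content Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Carrington and Marbach linked the stability of community structures to social exclusion for one pair of interest and ability functions on a circle, and asked whether the link persists for general functions. We show that the answer depends on the dimension $d$ of the content space. We work on a large flat torus, with functions that decrease smoothly from a rounded peak to zero at a finite range. We call an equilibrium stable if no small shift of the community boundaries raises total utility. On the circle, a stable structure can include everyone. For large $d$, every stable structure made of identical communities excludes a fraction of the consumers that is bounded away from zero. If the consumers' reading costs are spread evenly over an interval of length $\sigma\ge1/d$, such a structure excludes all but a fraction $O(1/(\sigma d))$. With these costs, an arbitrary stable structure gives half of all consumer utility to a lowest-cost group whose population share is of order $1/(\sigma d)$, up to logarithmic factors.

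## 1 Introduction

People are socially excluded when what a society produces does not reach them, or is of no use to them. Li, Carrington and Marbach [1] proposed that this can be a consequence of stability alone. In their game, content producers and consumers sort themselves into communities. They consider identical communities on a circle, a tent-shaped interest function, and producers who are equally able at every topic. Apart from a borderline case, the equilibria that include everyone are unstable, while those that leave gaps are neutral-stable. They leave open whether this holds for general interest and ability functions, and whether the model can guide a policy of re-integration.

We answer the first question for a broad class of functions (Assumption 1), in which producers are specialized. The content space is a large $d$-dimensional torus, and stability is understood through the potential of the game (Definition 1). We obtain the following results.

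- On the circle the conclusion of [1] does not extend. For every admissible pair of functions there are costs and circle lengths for which a stable structure includes everyone.
- In all large dimensions it does extend. A stable structure of identical communities excludes a constant fraction of the consumers.
- If consumers differ slightly in the cost of reading an item, the excluded fraction in such a structure tends to one as $d\to\infty$. Even with no restriction on the sizes or shapes of the communities, almost all content and almost all consumer utility go to a vanishing minority.

We also give a lower bound on the cost of reversing the last effect by per-item subsidies.

These results rest on one property of stable equilibria: the average net utility of a consumed item is of order $1/d$. The value of a community is the product of its number of consumers, its number of producers, and its utility per item. Stretching some communities and compressing their neighbors gains from the product of the two sizes and loses from the worse match of interests. The gain grows by a factor $d$ faster than the loss. Hence a structure can be stable only when its content is barely worth reading, and then a small disadvantage is enough to push a consumer out.

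Section 2 reviews earlier work, Section 3 gives the model, and Section 4 defines stability. The results are stated in Section 5 and proved in the appendices.

## 2 Related Work

The model is due to Marbach [2], who constructed equilibria on the circle that include every agent. Carrington and Marbach [3] found equilibria with marginalized consumers. The closest work to ours is the stability analysis in [1]. It perturbs one boundary between two intervals and uses the fact that all producers in a community choose the same topic. In our setting producers choose different topics and communities have arbitrary shapes.

Potential functions are a standard tool for studying stability [4, 5], and Osawa, Akamatsu and Kogure [6] use them to select among spatial equilibria. That network effects can tip a two-sided market is well known [7]. Savvateev, Sorokin and Weber [8] give a sufficient condition for the stability of multidimensional jurisdictions against migration across a border. Ding, Dziubiński and Goyal [9] obtain marginalization in stable outcomes of a discrete model of clubs. We know of no earlier result that bounds exclusion in all stable equilibria in terms of the dimension.

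We borrow two techniques. Testing stability with plane waves is the classical derivation of the Legendre–Hadamard condition [10]. Appendix C uses the Moreau envelope [11] and Edelsbrunner's mixed complex [12]. The lemma proved there is related to results of Coxeter, Few and Rogers [13] and of Erdős, Few and Rogers [14] on the overlap needed to cover high-dimensional space by equal balls. Those results do not apply directly, since our communities need not be balls.

## 3 Background

### 3.1 Agents and Content

The content space is the flat torus $\mathcal M=(\mathbb R/L\mathbb Z)^d$. The difference $y-x$ of two points denotes a shortest representative, and $|y-x|$ is its Euclidean length. Producers $z\in\mathcal M$ and consumers $(y,\theta)\in\mathcal M\times[0,1]$ are distributed according to Lebesgue measure. We call $\theta$ the *rank* of a consumer.

An item on topic $x$, made by producer $z$ and read by consumer $(y,\theta)$, has utility
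$$u=f(|y-x|)\,g(|z-x|)-c(\theta).$$
Here $f$ is the interest function, $g$ is the ability function, and $c$ is the cost of reading. For constant $c$ the rank plays no role, and the payoffs are those of [1–3].

**Assumption 1.** The function $f:[0,\infty)\to[0,1]$ is continuous and vanishes on $[R_f,\infty)$ for some $R_f>0$. Its restriction to $[0,R_f]$ is $C^2$, with $f'(0)=0$, $f''(0)<0$, and $f'<0$ on $(0,R_f]$. The same holds for $g$, with range $R_g$. The cost $c$ is measurable, and
$$0<c_0\le c(\theta)\le c_1<f(0)g(0).$$
Finally, $L\ge L_0:=2+30R/c_0$, where $R=\max\{R_f,R_g\}$.

Assumption 1 holds throughout. It allows, for example, the positive part of a parabola or of a Gaussian minus a constant. It does not cover the particular pair treated in [1]. The letter $C$ denotes positive constants that depend only on $f,g,c_0,c_1$ and may change from line to line.

### 3.2 Community Structure and Nash Equilibrium

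A *community* is a pair $(\alpha_k,\beta_k)$. The measurable function $\alpha_k(y,\theta)\ge0$ gives the attention that each consumer pays to it. The measure $\beta_k(dz,dx)$ gives the rate at which producer $z$ supplies it with topic $x$. The total masses $n_k$ of $\alpha_k$ and $s_k$ of $\beta_k$ are required to be positive.

A *community structure* is a finite non-empty family of communities such that $\sum_k\alpha_k\le1$ and the $z$-marginal of $\sum_k\beta_k$ is at most Lebesgue measure. Thus the budgets $E_p,E_q$ of [1] are scaled to one. We write $s_{\max}=\max_k s_k$.

The utility rates for consuming and for producing in community $k$ are
$$U_k(y,\theta)=\int u\,d\beta_k,\qquad W_k(z,x)=\int u\,\alpha_k\,dy\,d\theta .$$
The best available rates are $U^*=\max\{0,\max_kU_k\}$ and $W^*(z)=\max\{0,\max_{k,x}W_k(z,x)\}$. With $\mu=\sum_k\alpha_k\otimes\beta_k$, put
$$X=\int d\mu=\sum_kn_ks_k,\qquad \Phi=\int u\,d\mu .$$
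Then $X$ is the rate at which items are consumed. The quantity $\Phi$ is the total utility of the consumers, and also that of the producers. For a set $S$ of ranks, $X_S$ and $\Phi_S$ denote the same integrals over $\theta\in S$.

A structure is a *Nash equilibrium* if almost every agent attains the best available rate. In that case $\Phi=\int U^*=\int W^*$. Moreover $U_k=U^*\ge0$ holds $\alpha_k$-almost everywhere, and $W_k=W^*\ge0$ holds $\beta_k$-almost everywhere. A consumer is *excluded* if $\alpha_k(y,\theta)=0$ for all $k$.

## 4 Stable Nash Equilibria

As in [1], we shift the boundaries of the consumer sets and of the producer sets separately. Unlike [1], we let more than one boundary move.

Let $V$ and $V_\theta$ be vector fields on $\mathcal M$ with $C^1$-norm at most $\delta<1$, depending measurably on $\theta$. In the resulting *$\delta$-perturbation*, consumer $(y+V_\theta(y),\theta)$ adopts the allocation of consumer $(y,\theta)$. Producer $z+V(z)$ adopts the allocation of producer $z$, with all topics shifted by $V(z)$. This is again a community structure. By a change of variables, its total utility is
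$$\int\Big[f\big(|y-x+V_\theta(y)-V(z)|\big)g(|z-x|)-c(\theta)\Big]\det(I+DV_\theta(y))\det(I+DV(z))\,d\mu. \tag{1}$$

**Definition 1.** A Nash equilibrium is *stable* if, for some $\delta>0$, no $\delta$-perturbation has larger total utility.

This is a necessary condition for an equilibrium to be restored after a perturbation. Since $\Phi$ is bilinear, along an adjustment process we have
$$\dot\Phi=\sum_k\int U_k\,\dot\alpha_k+\sum_k\int W_k\,d\dot\beta_k ,$$
which is non-negative when agents move only toward better options. If Definition 1 fails, there are arbitrarily small perturbations after which $\Phi$ never returns to its equilibrium value. Both stability and neutral stability in the sense of [1] entail such a return. Definition 1 also spares us from fixing the speed at which agents move.

## 5 Results

The first result determines the utility per item in every stable equilibrium, in every dimension.

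**Theorem 1.** Every stable Nash equilibrium satisfies
$$\frac1{Cd}\le\frac\Phi X\le\frac Cd .$$

The proof is in Appendix D. The next result concerns a common cost, as in [1]. Case (a) is the $d$-dimensional counterpart of the class studied there.

**Theorem 2.** Let the cost $c$ be constant and let $\delta\in(0,1]$. There are $\varepsilon>0$ and $d_0$, depending only on $f,g,c,\delta$, with the following property. Suppose that $d\ge d_0$ and that in a stable Nash equilibrium either

- (a) all communities are translates of one community, or
- (b) every $s_k$ is at least $\delta s_{\max}$ and at least the volume of a Euclidean ball of radius $\delta$.

Then at least a fraction $\varepsilon$ of the consumers would obtain negative utility in every community, and so are excluded.

The proof is in Appendix E. We next let the cost increase with the rank.

**Theorem 3.** Let $\sigma>0$ and suppose that $c(\theta')-c(\theta)\ge\sigma(\theta'-\theta)$ whenever $\theta<\theta'$. Then every stable Nash equilibrium has the following properties, for all $\delta,\theta\in(0,1]$.

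- (a) The fraction of consumers who belong to a community with $s_k\ge\delta s_{\max}$, counted by their attention, is at most $C/(\delta\sigma d)$. In particular, if all $s_k$ are equal, all but a fraction $C/(\sigma d)$ of the consumers are excluded.
- (b) The content consumed by ranks above $\theta$ satisfies $X_{[\theta,1]}\le CX/(\theta\sigma d)$.
- (c) If $L\ge L_0\sqrt{\log(3d)}$, then
$$\Phi_{[\theta,1]}\le\frac{C\log^2(3d)}{\theta\sigma d}\,\Phi ,$$
and at most a fraction $C\log(3d)/\sqrt{\delta\sigma d}$ of the consumers obtain at least $\delta$ times the mean utility.
- (d) If $c(\theta)=c(0)+\sigma\theta$, then $\Phi_{[0,\theta]}\le\theta(1+C\sigma d)\Phi$.

For linear costs, (c) and (d) match up to logarithms. The rank $\theta_{1/2}$ below which half of all consumer utility is received satisfies
$$\frac1{2(1+C\sigma d)}\le\theta_{1/2}\le\frac{C\log^2(3d)}{\sigma d}.$$

Now suppose that a consumer of rank $\theta$ is paid a measurable subsidy $\tau(\theta)\ge0$ per item, with $c-\tau\ge c_0$. All utilities are then computed with the cost $c-\tau$. Covering a fixed proportion, less than one, of the cost differences only rescales $\sigma$, so Theorem 3 still applies. The next result shows that a subsidy that works is expensive.

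**Corollary 1.** Let $c$ and $L$ be as in Theorem 3(c). Suppose that a stable Nash equilibrium of the subsidized game has $\Phi_{[1/2,1]}\ge\delta\Phi$. Then the total subsidy satisfies
$$\int\tau\,d\mu\ge\left(\frac{\delta^2\sigma d}{C\log^2(3d)}-2\right)\Phi .$$

Theorem 3 and Corollary 1 are proved in Appendix F. The last two results show that stable equilibria exist, and that neither stability nor the condition on the dimension can be dropped from Theorem 2.

**Proposition 1.** (a) For every $N$, some structure maximizes $\Phi$ among those with at most $N$ communities. It is a stable Nash equilibrium.

(b) For every $\eta>0$ there is a Nash equilibrium, made of translates of one community, in which all consumers receive items at the same rate, and each has an average utility per item within $\eta$ of $f(0)g(0)-c(\theta)$.

**Proposition 2.** Let $d=1$, and let the cost be a constant sufficiently close to $f(0)g(0)$. There are $\ell,b>0$ such that, whenever $L$ is a multiple of $\ell$, a partition into identical interval communities of length $\ell$ maximizes $\Phi$ over all community structures. It is a stable Nash equilibrium in which every consumer obtains at least $b$ times the mean utility.

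Both propositions are proved in Appendix G.

## 6 Conclusions

The thesis of [1], that exclusion is a structural property of stable communities, holds for specialized producers when interests have many dimensions. In that regime stability forces content to be only marginally useful. Cost differences far too small to matter in an inclusive equilibrium then decide who takes part.

Several questions remain open. Theorem 2 and Theorem 3(a) do not rule out that very small communities absorb the consumers whom the large ones leave out. For unrestricted structures we prove deprivation of content and utility, and not lack of membership. We have not determined the smallest dimension in which Theorem 2 holds, and our value of $\varepsilon$ is very small. We also do not know whether the logarithms in Theorem 3(c) are needed.

## A Properties of the Utilities

This appendix concerns a Nash equilibrium, which need not be stable. Write $r=|y-x|$, $t=|z-x|$ and $E=\{r<R_f\}$. Put $F(v)=f(|v|)$ and $G(v)=g(|v|)$. We set $\nabla F=0$ where $F=0$, and likewise for $G$.

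By Assumption 1 there are constants $\gamma,H>0$, independent of $d$, such that $\gamma r\le|f'(r)|\le H\min\{r,1\}$ for $r<R_f$, and
$$F(v+h)\ge F(v)+\nabla F(v)\cdot h-\tfrac H2|h|^2\,\mathbf 1\{|v|<R_f\}. \tag{2}$$
To see (2), continue $f$ linearly beyond $R_f$. The resulting radial function has a Lipschitz gradient, and $F$ is its positive part. Inequality (2) remains true on the torus, because passing to a shortest representative can only increase $F$. The same statements hold for $g$ and $G$.

Define
$$P_k(x)=\int F(y-x)\,\alpha_k,\quad p_k(y)=\int G(z-x)\nabla F(y-x)\,d\beta_k,\quad q_k(z,x)=P_k(x)\nabla G(z-x).$$
Then (2) gives
$$\begin{aligned}U_k(y+h,\theta)&\ge U_k(y,\theta)+p_k(y)\cdot h-\tfrac H2s_k|h|^2,\\ W_k(z+h,x)&\ge W_k(z,x)+q_k(z,x)\cdot h-\tfrac H2n_k|h|^2 .\end{aligned}\tag{3}$$
The inequality $W_k\ge0$ implies $g(t)P_k(x)\ge c_0n_k$. Hence, $\beta_k$-almost everywhere,
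$$g(t)\ge c_0,\qquad t<R_g,\qquad P_k(x)\ge c_0n_k. \tag{4}$$
We will compare $\Phi$ and $X$ with
$$J=\int(r^2\mathbf 1_E+t^2)\,d\mu,\qquad \Gamma=\sum_k\Big(\int|p_k|\,\alpha_k+\int|q_k|\,d\beta_k\Big).$$

**Lemma A.1.** For $\eta>0$, the set of $y$ with $\int f(r)g(t)\,d\beta_k\ge\eta s_k$ is covered by at most $1/\eta$ open balls of radius $2R$.

*Proof.* For each such $y$, the topics in the open ball of radius $R$ about $y$ have $\beta_k$-mass at least $\eta s_k$. So a $2R$-separated subset has at most $1/\eta$ points. Take a maximal one as the set of centers. ∎

**Lemma A.2.** We have $J\le C\Gamma$.

*Proof.* By (4), $|q_k|\ge\gamma c_0tn_k$ and $t\le R$. Thus $\int t^2d\mu\le C\Gamma$.

For the other term, fix $k$. For $\beta_k$-almost every $(z,x)$, the product $G(z-x+h)P_k(x-h)$ is maximal at $h=0$. Both factors are positive there and have lower bounds of the form (2). The linear term of the product of these bounds must vanish, so
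$$G(z-x)\int\nabla F(y-x)\,\alpha_k=-q_k(z,x). \tag{5}$$

By Lemma A.1 with $\eta=c_0$, almost all consumers of community $k$ lie in at most $1/c_0$ balls of radius $2R$. Enlarge the radii to $3R$. Each component of the union has diameter at most $6R/c_0<L/4$. Pick a point $o$ in each component and set $Y(v)=v-o$ on that component, with $Y=0$ elsewhere. Then $|Y|\le C$, and $Y(y)-Y(x)=y-x$ whenever $y$ is such a consumer and $r<R_f$. By (5),
$$\iint G(z-x)\,(y-x)\cdot\nabla F(y-x)\,\alpha_k\,d\beta_k=\int Y(y)\cdot p_k\,\alpha_k+\int Y(x)\cdot q_k\,d\beta_k .$$
By (4), the integrand on the left is at most $-c_0\gamma r^2\mathbf 1_E$. Summing over $k$ completes the proof. ∎

**Lemma A.3.** We have $\Gamma^2\le48Hd\,\Phi X$.

*Proof.* Since $U^*\ge0$, and $U_k\ge0$ holds $\alpha_k$-almost everywhere, (3) gives
$$U^*(y+h,\theta)+U^*(y-h,\theta)\ge|h\cdot p_k(y)|-\tfrac H2s_k|h|^2$$
$\alpha_k$-almost everywhere. Integrate against $\alpha_k$ and sum over $k$. By translation invariance the left side contributes at most $2\Phi$. Adding the same inequality for producers gives
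$$\sum_k\Big(\int|h\cdot p_k|\,\alpha_k+\int|h\cdot q_k|\,d\beta_k\Big)\le4\Phi+H|h|^2X .$$
Take $h=\eta\xi$ with $\xi$ uniform on $\{\pm1\}^d$. Khintchine's inequality $\mathbb E|\xi\cdot v|\ge|v|/\sqrt3$ yields $\eta\Gamma/\sqrt3\le4\Phi+H\eta^2dX$. Choose $\eta=\Gamma/(2\sqrt3HdX)$. ∎

The next lemma shows that the utility of a nearly interested consumer can be flat only on a small set.

**Lemma A.4.** Let the cost be a constant $c$. For every $\rho>0$ there are $\kappa>0$ and $N_0$, depending only on $f,g,c,\rho$, such that each set
$$Z_k=\{y:\ U_k(y)\ge-cs_k/2,\ |p_k(y)|\le\kappa s_k\}$$
is covered by $N_0$ balls of radius $\rho$.

*Proof.* By Lemma A.1 with $\eta=c/2$, it suffices to treat the part of $Z_k$ in one ball of radius $2R$. Use Euclidean coordinates centered at this ball. Put $\bar\beta=\beta_k/s_k$, $\epsilon=\rho/3$ and $\kappa=\gamma c\epsilon/2$. We have
$$p_k(y)/s_k=-\int\omega_y\,(y-x)\,d\bar\beta,\qquad \omega_y=g(t)\frac{|f'(r)|}{r}\mathbf 1_E,$$
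where the quotient is extended continuously to $r=0$. For $y\in Z_k$ we have $0\le\omega_y\le H$ and $\int\omega_y\,d\bar\beta\ge\gamma c/2$.

Normalize $\omega_y\bar\beta$ to a probability measure. It is supported on $\{|x|\le3R\}$ and has density at most $B=2H/(\gamma c)$ with respect to $\bar\beta$. Its mean topic $\bar x(y)$ satisfies $|y-\bar x(y)|\le\epsilon$.

Let $\Sigma=\int_{|x|\le3R}xx^{\mathsf T}d\bar\beta$. By Jensen's inequality, $(\zeta\cdot\bar x(y))^2\le B\,\zeta^{\mathsf T}\Sigma\zeta$ for every vector $\zeta$. So $\bar x(y)$ is within $\epsilon$ of the span of the eigenvectors of $\Sigma$ with eigenvalue above $\epsilon^2/B$. Since $\operatorname{tr}\Sigma\le9R^2$, this span has dimension at most $9R^2B/\epsilon^2$. Its ball of radius $3R$ therefore has an $\epsilon$-net of bounded size. Every $y$ under consideration is within $3\epsilon$ of this net. ∎

## B Properties of the Perturbations

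This appendix concerns a stable Nash equilibrium. We first compute the effect of a plane wave.

**Lemma B.1.** Let $\xi\in\mathbb Z^d\setminus\{0\}$, let $S$ be a measurable set of ranks, and let $A,B$ be smooth $L$-periodic functions. Put
$$a=\mathbf 1_S(\theta)A'(\xi\cdot y),\qquad b=B'(\xi\cdot z),\qquad D=\mathbf 1_S(\theta)A(\xi\cdot y)-B(\xi\cdot z).$$
Then
$$\int uab\,d\mu\le\frac1{|\xi|^2}\int_E\Big(|D|\,|a+b|\,|\xi\cdot\nabla F(y-x)|+\tfrac H2D^2\Big)d\mu .$$

*Proof.* Take $V_\theta(y)=\epsilon\mathbf 1_S(\theta)A(\xi\cdot y)\,\xi/|\xi|^2$ and $V(z)=\epsilon B(\xi\cdot z)\,\xi/|\xi|^2$. Their derivatives have rank at most one, so the determinants in (1) equal $1+\epsilon a$ and $1+\epsilon b$. By (2), for small $|\epsilon|$ the expression (1) is at least
$$\int\Big[u+\epsilon\,\frac{g(t)D\,\xi\cdot\nabla F(y-x)}{|\xi|^2}-\epsilon^2\frac{HD^2}{2|\xi|^2}\mathbf 1_E\Big](1+\epsilon a)(1+\epsilon b)\,d\mu .$$
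This polynomial in $\epsilon$ equals $\Phi$ at zero. By stability it is at most $\Phi$ near zero. Hence its coefficient of $\epsilon^2$ is non-positive, which gives the claim. ∎

We apply this first with consumers and producers moving together.

**Lemma B.2.** We have $d\,\Phi\le CJ$ and $X\le CJ$.

*Proof.* Fix a smooth function $B_0$ supported in $[0,1]$ with $\int(B_0')^2=1$, and extend it $L$-periodically. For $|s|\le L/2$ put
$$\chi(s)=\tfrac12\int_0^L\big(B_0'(\varphi+s)-B_0'(\varphi)\big)^2d\varphi .$$
Since $L\ge2$, the value of $\chi(s)$ does not depend on $L$. It is continuous, positive for $s\ne0$, of order $s^2$ near zero, and equal to one for $|s|\ge1$. So with $w=y-z$ and $\bar\chi=\sum_i\chi(w_i)$,
$$\min\{|w|^2,1\}/C\le\bar\chi\le C|w|^2 .$$

Apply Lemma B.1 with $S=[0,1]$, with $\xi$ the $i$-th coordinate vector, and with $A=B=B_0(\cdot+\varphi)$. Integrating over $\varphi\in[0,L]$, we have
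$$\int ab\,d\varphi=1-\chi(w_i),\qquad\int D^2d\varphi\le w_i^2,\qquad\int|D||a+b|\,d\varphi\le2|w_i| .$$
Summing over $i$ gives
$$d\,\Phi-\int u\bar\chi\,d\mu\le\int_E\Big(2|w||\nabla F(y-x)|+\tfrac H2|w|^2\Big)d\mu .$$
On $E$ we have $|w|\le r+t$, $|\nabla F|\le Hr$ and $u\le1$. Off $E$ we have $u\le-c_0$. Therefore
$$d\,\Phi+c_0\int_{E^c}\bar\chi\,d\mu\le CJ. \tag{6}$$
Both terms on the left are non-negative, so the first claim follows.

Off $E$ we have $|w|+t\ge R_f$, and hence $1\le C(\bar\chi+t^2)$. So (6) gives $\mu(E^c)\le CJ$. Now integrate the pointwise bound
$$u\ge f(0)g(0)-c_1-\tfrac H2(r^2\mathbf 1_E+t^2)-\mathbf 1_{E^c}.$$
This gives $(f(0)g(0)-c_1)X\le\Phi+CJ\le CJ$. ∎

In the second application, only consumers with rank in $S$ move.

**Lemma B.3.** Let $\Lambda=\log(3d)$ and $L\ge L_0\sqrt\Lambda$. For every measurable set $S$ of ranks,
$$\Phi_S\le\frac{C\Lambda}d\sqrt{XX_S}.$$

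*Proof.* We may assume $X_S>0$. Fix smooth 1-periodic functions $A_1,B_1$ as follows. We require $|B_1'|\le1$, with $B_1'=1$ on $[0,0.4]$ and $B_1'=-1$ on $[0.5,0.9]$. The function $A_1'$ is a non-negative bump of mass $1/2$ in $[0.1,0.3]$, minus its shift by $1/2$. Then $\int_0^1A_1'(\varphi+s)B_1'(\varphi)\,d\varphi$ always lies in $[-1,1]$, and it equals one for $|s|\le0.1$.

Choose $\ell\in[30R\sqrt\Lambda,60R\sqrt\Lambda]$ such that $L/\ell$ is an integer. For $\lambda>0$, apply Lemma B.1 with
$$A(s)=\lambda\ell A_1(s/\ell+\varphi),\qquad B(s)=\ell B_1(s/\ell+\varphi).$$
Average over uniform $\varphi\in[0,1]$ and $\xi\in\{\pm1\}^d$. The average of $ab$ is $\lambda\mathbf 1_S\,\psi(y-z)$ for a function $\psi\le1$.

On $E$ we have $|y-z|\le2R$ by (4). Hoeffding's inequality then gives
$$\mathbb P\big(|\xi\cdot(y-z)|>\ell/10\big)\le2e^{-\ell^2/(800R^2)}\le1/d .$$
So on $E$ we have $\psi\ge1-2/d$, and hence $u\psi\ge u-2/d$. Off $E$ we have $u<0$, and hence $u\psi\ge u$.

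On the right side of Lemma B.1 we use $|D|\le C\ell(1+\lambda\mathbf 1_S)$, $|a+b|\le C(1+\lambda\mathbf 1_S)$ and $\mathbb E|\xi\cdot\nabla F|\le H$. The result is
$$\lambda\Big(\Phi_S-\frac{2X_S}d\Big)\le\frac{C\Lambda}d\,(X+\lambda^2X_S).$$
Take $\lambda=\sqrt{X/X_S}$ and use $X_S\le X$. ∎

## C A Sufficient Condition for Exclusion

The following lemma does not refer to the game. The *density* of a subset of $\mathcal M$ is its volume divided by $L^d$, and $M_+=\max\{M,0\}$.

**Lemma C.1.** For all $\kappa,\rho\in(0,1]$ and $K>0$ there are $\varepsilon>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $M:\mathcal M\to\mathbb R$ be $\frac12$-Lipschitz. Suppose that each point $v$ has a vector $\nu(v)$ with $|\nu(v)|\le\frac12$ and
$$M(v+h)\ge M(v)+\nu(v)\cdot h-\tfrac14|h|^2\qquad(h\in\mathbb R^d).$$
Suppose also that $M_+$ has mean at most $K/d$, and that the closed $\rho$-neighborhood of $\{|\nu|<\kappa\}$ has density at most $\frac12$. Then $\{M<0\}$ has density at least $\varepsilon$.

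*Proof.* We lift all functions periodically to $\mathbb R^d$.

*Step 1: reduction to paraboloids.* Choose $\eta>0$ with $2\eta\le1/d$ and $\sqrt{8\eta}\le\min\{\kappa,\rho\}/2$. Let $v$ range over the lift of a finite $\eta$-net of $\mathcal M$, and put
$$\pi_v(w)=M(v)+\nu(v)\cdot(w-v)-\tfrac12|w-v|^2,\qquad M_0=\max_v\pi_v .$$
We have $\pi_v(w)\le M(w)-\frac14|w-v|^2$. A nearest net point shows that $M-2\eta\le M_0\le M$.

Call $v$ *active* at $w$ if $\pi_v(w)=M_0(w)$. In that case $|w-v|\le\sqrt{8\eta}$. So an active gradient $\nabla\pi_v(w)=\nu(v)-(w-v)$ has length at most one, and it has length at least $\kappa/2$ if $|\nu(v)|\ge\kappa$. In particular $M_0$ is 1-Lipschitz.

*Step 2: a family of tilings.* The function $\Psi(w)=M_0(w)+\frac12|w|^2$ is convex and piecewise affine. Its relatively open faces $\Delta$ partition $\mathbb R^d$, and there are finitely many of them modulo $L\mathbb Z^d$. On $\Delta$ the subdifferential $\partial\Psi$ is a fixed polytope $\Delta^*$. It is orthogonal to $\Delta$ and has dimension $j=d-\dim\Delta$.

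For $0<t<1$ let
$$M_t(y)=\min_w\Big\{M_0(w)+\frac{|y-w|^2}{2t}\Big\}.$$
The objective is strongly convex. Its unique minimizer $w$ is characterized by $y=(1-t)w+tq$ with $q\in\partial\Psi(w)$. Hence the sets $(1-t)\Delta+t\Delta^*$ form a periodic partition of $\mathbb R^d$.

Let $\mathbb P_t$ be the law of $(w,q)$, modulo periods, when $y$ is uniform on $\mathcal M$. On $\Delta\times\Delta^*$ it has the constant density
$$L^{-d}\,t^j(1-t)^{d-j} \tag{7}$$
with respect to the product of the volume measures. The total mass is one for every $t$, and the polynomials $t^j(1-t)^{d-j}$ are linearly independent. It follows that $j$ is binomial with parameters $d$ and $t$. In particular $\mathbb E_tj=td$.

*Step 3: the rate of descent.* Put $p=q-w=(y-w)/t$. Given $w$, the vector $p$ is uniform on the polytope $\Delta^*-w$, whose vertices are active gradients. So $|p|\le1$. A uniform point $p$ of a simplex with vertices $a_0,\dots,a_j$ satisfies
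$$\mathbb E|p|^2=\frac{\sum_i|a_i|^2+|\sum_ia_i|^2}{(j+1)(j+2)}\ge\frac{\min_i|a_i|^2}{j+2}.$$
Triangulating without new vertices gives the same lower bound for a $j$-dimensional polytope.

Let $t\le\rho/2$. Then every $v$ that is active at $w$ is within $\rho$ of $y$. So, with probability at least $\frac12$, all active gradients at $w$ have length at least $\kappa/2$. Also $j\le4td$ with probability at least $\frac34$. Both events depend only on $w$, and therefore
$$\mathbb E_t|p|^2\ge\frac14\cdot\frac{\kappa^2/4}{4td+2}.$$

Choose $T\ge1$ with $\kappa^2\log(2T+1)\ge128(K+4)$. Put $\tau=T/d$, and take $d_0$ so large that $\tau\le\rho/2$. By the envelope theorem, $\partial_tM_t(y)=-|p|^2/2$. Integrating over $0<t<\tau$ shows that $M_0-M_\tau$ takes values in $[0,T/(2d)]$ and has mean at least
$$\frac{\kappa^2\log(2T+1)}{128d}\ge\frac{K+4}d .$$

*Step 4: the volume of the negative set.* The function $M_0-M_\tau-M_+$ has mean at least $4/d$ and is at most $T/(2d)$. So it is at least $3/d$ with probability at least $2/T$. On this event $M_0(w)\le M_\tau(y)\le-3/d$. Since $\mathbb P_\tau(j>T^2)\le1/T$, the event
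$$\mathcal A=\{M_0(w)\le-3/d,\ j\le T^2\}$$
has $\mathbb P_\tau(\mathcal A)\ge1/T$. Comparing the densities (7) at the times $1/d$ and $\tau$ gives $\mathbb P_{1/d}(\mathcal A)\ge T^{-T^2-1}$.

At time $1/d$ we have $|y-w|\le1/d$. So on $\mathcal A$,
$$M(y)\le M_0(y)+1/d\le M_0(w)+2/d<0 .$$
The lemma follows with $\varepsilon=T^{-T^2-1}$. ∎

## D Proof of Theorem 1

By (4) we have $J\le2R^2X$. So Lemma B.2 gives $d\,\Phi\le CX$, which is the upper bound. Lemmas B.2 and A.2 give
$$X\le C\Gamma. \tag{8}$$
Together with Lemma A.3 this yields $X^2\le Cd\,\Phi X$, which is the lower bound. ∎

## E Proof of Theorem 2

In both cases $s_k\ge\delta s_{\max}$ for all $k$. We first show that small balls attached to the communities occupy little space.

*Case (a).* Let community $k$ be the translate of community 1 by $a_k$, and let $n,s$ be the common masses. We have $X\le L^d\min\{n,s\}$. So by Theorem 1, both $U^*/s$ and $W^*/n$ have mean at most $C/d$.

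By (8) there is a constant $\kappa_1>0$ for which one of two things holds. Either some $y$ has $U_1(y)\ge0$ and $|p_1(y)|\ge\kappa_1s$, or some $(z,x)$ has $W_1(z,x)\ge0$ and $|q_1(z,x)|\ge\kappa_1n$. By (3), one of the $H$-Lipschitz functions $U_1/s$ and $W_1(\cdot,x)/n$ then reaches the value $\kappa_1^2/(2H)$. It is at least $\kappa_1^2/(4H)$ on a ball $\mathcal B$ of radius $\rho_1=\kappa_1^2/(4H^2)$.

By Markov's inequality, $\bigcup_k(\mathcal B+a_k)$ has density at most $C/d$. Moving the center of $\mathcal B$ only translates this union. So the bound holds for *every* ball $\mathcal B$ of radius $\rho_1$.

*Case (b).* Put $\rho_1=\delta/2$. A ball of radius $\rho_1$ has volume at most $2^{-d}s_k$, and $\sum_ks_k\le L^d$. So a union of one such ball per community has density at most $2^{-d}$.

*Both cases.* Apply Lemma A.4 with radius $\rho_1/2$, obtaining $\kappa$ and $N_0$. In case (a), choose the covers to be translates of one another. The $\rho_1/2$-neighborhood of $\bigcup_kZ_k$ then has density at most $CN_0/d$. This is at most $\frac14$ for large $d$.

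Put
$$M=\frac{\max_kU_k}{2Hs_{\max}},\qquad \nu(v)=\frac{p_k(v)}{2Hs_{\max}},$$
where $k$ attains the maximum at $v$. Then $M$ is $\frac12$-Lipschitz and $|\nu|\le\frac12$, and (3) gives the inequality required in Lemma C.1. By Theorem 1 and $X\le s_{\max}L^d$, the mean of $M_+$ is at most $C/d$.

Let $\kappa'=\min\{1,\delta\kappa/(2H)\}$ and $\rho=\min\{1,\rho_1/2,\delta c/(4H)\}$. If $|\nu(v)|<\kappa'$, then either $v\in Z_k$ or $M(v)<-\delta c/(4H)$. In the second case $M<0$ within distance $\rho$ of $v$.

If $\{M<0\}$ has density at least $\frac14$, we are done. Otherwise the $\rho$-neighborhood of $\{|\nu|<\kappa'\}$ has density at most $\frac12$, and Lemma C.1 bounds the density of $\{M<0\}$ from below. The consumers in this set have negative utility in every community. ∎

## F Proof of Theorem 3 and Corollary 1

Let
$$m(\theta)=\int U^*(y,\theta)\,dy,\qquad e(\theta)=\sum_ks_k\int\alpha_k(y,\theta)\,dy,$$
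so that $\Phi_S=\int_Sm$ and $X_S=\int_Se$. A consumer of rank $\theta$ can copy the consumer of rank $\theta'$ at the same location. Hence, for any cost function, almost every $\theta'$ and all $\theta$,
$$m(\theta)\ge m(\theta')+\big(c(\theta')-c(\theta)\big)e(\theta'). \tag{9}$$
Also, for any cost function and $L\ge L_0\sqrt\Lambda$, Lemma B.3 and the lower bound of Theorem 1 give
$$\Phi_S^2\le\frac{C\Lambda^2}d\,\Phi X_S. \tag{10}$$

Under the hypothesis of Theorem 3, the function $m$ is non-increasing. Letting $\theta\uparrow\theta'$ in (9) gives $-m'\ge\sigma e$ almost everywhere. Therefore
$$m(\theta)\ge\sigma X_{[\theta,1]}. \tag{11}$$
Integrating (11) and using Theorem 1, we obtain
$$\int_0^1\theta\,e(\theta)\,d\theta\le\frac\Phi\sigma\le\frac{CX}{\sigma d}. \tag{12}$$

*Part (a).* Since $0\le e\le s_{\max}L^d$, the left side of (12) is at least $X^2/(2s_{\max}L^d)$. So $\sum_kn_ks_k=X\le Cs_{\max}L^d/(\sigma d)$, which gives the first claim. Because $c$ is strictly increasing, each set $\{U_k=0\}$ is null. Almost every consumer therefore uses either all of her attention or none of it, which gives the second claim.

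*Part (b).* This follows from (12) by Markov's inequality.

*Part (c).* Put $h(\theta)=\Phi_{[\theta,1]}$, so that $h'=-m$. By (10) and (11),
$$h^2\le-K\Phi h',\qquad K=\frac{C\Lambda^2}{\sigma d}.$$
Thus $(1/h)'\ge1/(K\Phi)$ as long as $h>0$. This gives $h(\theta)\le K\Phi/\theta$.

By Markov's inequality, the fraction of consumers with $U^*\ge\delta\Phi/L^d$ is at most $\theta+K/(\delta\theta)$. Take $\theta=\sqrt{K/\delta}$. If this value exceeds one, the claimed bound is trivial.

*Part (d).* Here $m$ is Lipschitz, and letting $\theta\downarrow\theta'$ in (9) gives $-m'\le\sigma e$ almost everywhere. By Theorem 1,
$$m(0)\le m(1)+\sigma X\le(1+C\sigma d)\Phi .$$
Finally, $\Phi_{[0,\theta]}\le\theta m(0)$. ∎

*Proof of Corollary 1.* Choose $\theta\le\frac14$ with $m(\theta)\le4\Phi$, and apply (9) to the cost $c-\tau$. For almost every $\theta'\ge\frac12$ this gives
$$4\Phi\ge\big(\sigma/4-\tau(\theta')\big)e(\theta').$$
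Integrating over $S=[\frac12,1]$ gives $\int\tau\,d\mu\ge\sigma X_S/4-2\Phi$. By (10), $X_S\ge\delta^2d\,\Phi/(C\Lambda^2)$. ∎

## G Proof of Propositions 1 and 2

*Proof of Proposition 1(a).* Allow empty communities for the moment. The feasible set is compact in the weak-* topologies on the $\alpha_k$ and the $\beta_k$. If the $\alpha_k$ converge, then the equicontinuous functions $W_k$ converge pointwise, and hence uniformly. So $\Phi$ is continuous and attains its maximum.

The maximum is positive, as one small community shows. Delete the communities with $n_ks_k=0$. If agents of positive measure failed to attain their best rate, a best response by their side would raise $\Phi$. So the maximizer is a Nash equilibrium. It is stable because perturbations preserve the number of communities. ∎

*Proof of Proposition 1(b).* Divide $\mathcal M$ into a grid of small cubes, and let the agents of each cube form a community. Each producer $z$ chooses a topic maximizing $G(z-x)P_k(x)$. This topic can be taken in the producer's cube, since projection onto the cube does not increase any distance to its points. Make a measurable choice on one orthant of one cube, and extend it by reflection in the mid-planes and by translation. As the cubes shrink, the utility of every consumed item tends uniformly to $f(0)g(0)-c(\theta)>0$.

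It remains to show that no agent prefers another cube. Let cubes $k$ and $l$ differ only in coordinate $i$, where they occupy intervals $I$ and $I'$. The reflection of that coordinate that exchanges $I$ and $I'$ also exchanges the two communities. Its fixed points split the coordinate circle into two halves, one of which contains $I$. If two points have their $i$-th coordinates in the same half, reflecting one of them does not decrease their distance.

It follows that $U_k(y,\theta)\ge U_l(y,\theta)$ whenever $y_i\in I$. Now let $z_i\in I$. If $x_i$ is in the same half, then $P_k(x)\ge P_l(x)$. Otherwise the mirror image $x'$ satisfies $P_k(x')=P_l(x)$ and $|z-x'|\le|z-x|$. So $\max_xW_k(z,x)\ge\max_xW_l(z,x)$. Changing one coordinate at a time shows that every agent's own cube is a best choice. ∎

*Proof of Proposition 2.* The Hessian of $(v,v')\mapsto F(v)G(v')$ is negative definite at the origin, and hence on $[-\rho,\rho]^2$ for some $0<\rho<\min\{R_f,R_g\}$. Let $I=[-\rho/2,\rho/2]$. Then $F(y-x)G(z-x)$ is concave on $I^3$. With $\xi$ and $\zeta$ ranging over $[-\frac12,\frac12]$, define
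$$h_n(z)=\max_{x\in I}\int F(n\xi-x)G(z-x)\,d\xi,\qquad Q(n,s)=\int h_n(s\zeta)\,d\zeta .$$
Partial maximization preserves concavity. So $h_n$ is even and concave on $I$, and $Q$ is continuous, concave, and even in each variable on $[-\rho,\rho]^2$. In particular $Q$ is non-increasing in each variable on $[0,\rho]^2$. With $\eta=\rho/10$, assume that
$$c>\max\Big\{Q(\rho,\rho),\ f(0)g(\eta),\ \tfrac12\big(f(0)+f(\eta)\big)g(0)\Big\}.$$
All three terms are smaller than $f(0)g(0)$.

*Step 1: every community of a Nash equilibrium lies in a translate of $I$.* Almost all members have non-negative utility. By the choice of $c$, this has three consequences. Each producer is within $\eta$ of her topic. Each topic is within $\eta$ of more than half of the consumers. Each consumer is within $\eta$ of more than half of the content. So any two consumers are within $2\eta$ of each other, and all members and topics are within $4\eta$ of any one consumer.

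*Step 2: any community that lies in $I$ and has masses $n,s$ contributes at most $ns(Q(n,s)-c)$ to $\Phi$.* Let $y(\xi)$ and $z(\zeta)$ be the quantile functions of its consumers and producers, parametrized by $[-\frac12,\frac12]$. By concavity, the mean of $fg$ does not decrease if each producer uses only her mean topic $x(\zeta)$.

The mean of $fg$ is unchanged when $y,z,x$ are replaced by $-y(-\,\cdot),-z(-\,\cdot),-x(-\,\cdot)$. By concavity, it does not decrease when they are replaced by their odd parts. Since the densities of agents are at most one, the odd parts satisfy $|y(\xi)|\ge n|\xi|$ and $|z(\zeta)|\ge s|\zeta|$.

The function $F(y-x)+F(-y-x)$ is even and concave in $y$, so replacing $y(\xi)$ by $n\xi$ does not decrease the mean either. The mean is then at most $\int h_n(z(\zeta))\,d\zeta\le Q(n,s)$.

*Step 3: a linear bound.* Let $\ell$ maximize $\ell(Q(\ell,\ell)-c)$ over $[0,\rho]$, and call the maximum $K$. Then $0<\ell<\rho$ and $K>0$. Where $Q>c$, the function $\log(Q-c)$ is concave and non-increasing in $(\log n,\log s)$. By the choice of $\ell$, its restriction to the diagonal has a supporting line of slope $-1$ at $\log\ell$. This line extends to a supporting plane with slopes $-(1-b)$ and $-b$, and monotonicity gives $0\le b\le1$. Hence, for all $n,s\in(0,\rho]$,
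$$ns\big(Q(n,s)-c\big)\le Kn^bs^{1-b}\le K\big(bn+(1-b)s\big). \tag{13}$$

Both $G$ and $x\mapsto\int F(\ell\xi-x)\,d\xi$ have their unique maximum at zero. So $h_\ell(z)<h_\ell(0)$ for $z\neq0$, and $Q(\ell,0)>Q(\ell,\ell)$. By (13) with $n=\ell$ and $s\to0$, this rules out $b=0$.

*Step 4: conclusion.* By Steps 1–3, every Nash equilibrium has $\Phi\le KL$. By Proposition 1(a), the same bound holds for every community structure. Now partition the agents into intervals of length $\ell$, with topics attaining the maximum in $h_\ell$. This structure has $\Phi=KL$. It is a global maximizer, and hence a stable Nash equilibrium, and its mean utility is $K$.

Remove any set of consumers of mass $\epsilon$ from one of its communities. By Step 2 and (13), the value of the community falls from $K\ell$ to at most $K\ell-Kb\epsilon$. So the removed consumers had total utility at least $Kb\epsilon$. Since the utility is continuous, every consumer obtains at least $bK$. ∎
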